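# Model Selection for Contextual Bandits from the Log of an Arbitrary Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection for stochastic contextual bandits when the selector chooses no actions and only reads the log of a base algorithm. Suppose that $n$ i.i.d. samples identify the true model class, whichever fixed policy collects them. How long must the log be if the policy may change in every round? With $K$ actions, the worst-case answer is $\Theta(n^2\log K)$. The upper bound comes from a decoupling inequality in relative entropy with a sharp leading constant. It implies that $o(\sqrt{N/\log K})$ random rounds of any bandit log of length $N$ are indistinguishable from i.i.d. samples of a randomly chosen fixed policy. The lower bound holds for every $K\ge2$, for every selector, and with a constant separation gap. The exponent $2$ cannot be lowered even with two actions and a base algorithm that the selector knows completely. As an application, we give a meta-algorithm that combines arbitrary base algorithms with regression oracles that are valid only on i.i.d. data. Its cost of model selection depends neither on the horizon nor on the complexity of the largest class.

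## I. Introduction

In a stochastic contextual bandit, an agent repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action. Most algorithms need a class of functions that contains the mean reward $f^*$. In the model selection problem the agent is given nested classes $\mathcal F_1\subset\dots\subset\mathcal F_M$ instead. It would like to perform as if it knew the index $d^*$ of the smallest class containing $f^*$.

Ghosh, Sankararaman and Ramchandran [1] address this problem under a *separability* condition, which keeps every function in $\mathcal F_{d^*-1}$ away from $f^*$ whichever actions are played. Their algorithm `ACB` therefore never chooses an action. It lets a base algorithm play, runs a hold-out test on the resulting log, and tells the base algorithm which class to use.

**Fixed policies and adaptive logs:** The analysis in [1] treats the samples of an epoch as i.i.d. This is right for a base algorithm such as `FALCON` [2], which freezes its policy during each epoch. It does not hold for optimistic algorithms, Thompson sampling, or other methods that update in every round. The offline regression oracles of [1], [2] promise nothing on such data. Separability makes every *fixed* policy informative, but an *adaptive* algorithm might keep steering toward actions at which the evidence cancels. This leads to our question.

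> If $n$ samples from any fixed policy reveal the true class, for how long can an adaptive base algorithm conceal it?

We show that the answer is of order $n^2\log K$ rounds.

### A. Our Contributions

**1) A de Finetti theorem for bandit logs.** Draw $n$ random rounds from a log of length $N\ge n^2$. We prove that their law is within relative entropy $n^2\log(2K)/N$ of a mixture of i.i.d. laws (Theorems 1 and 2). Each component of the mixture has the true context distribution, the true reward distribution, and a fixed policy. Hence a guarantee that holds for all fixed policies transfers to all adaptive algorithms, and no propensities are needed.

**2) A meta-algorithm for arbitrary base algorithms.** We propose Subsampled `ACB` (`S-ACB`). Its regret is that of one uninterrupted run of the base algorithm for $\mathcal F_{d^*}$, plus a cost independent of the horizon (Theorem 3). The classes may be infinite, and they are accessed only through i.i.d. regression oracles.

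**3) Matching lower bounds.** For every $K\geq2$ there are separable problems on which every selector needs $\Omega(n^2\log K)$ rounds (Theorem 4). If the selector knows the base algorithm, the same bound holds for $K\ge n$, and $n^{2-o(1)}$ rounds can be necessary for $K=2$ (Theorem 5).

### B. Motivating example

A platform offers one of $K$ discounts to customers of $V$ types and records whether they buy. An auditor compares two models. In the first, purchases are fair coin flips. In the second, each type buys exactly when the discount reaches its threshold. The mean rewards of the two models differ by $1/2$ at every action.

Under a fixed discount policy, $O(\sqrt V)$ records settle the matter. Some type then appears twice, and coin flips violate monotonicity with constant probability. Now let the platform bisect to find each threshold. If the thresholds are uniformly distributed, every answer is a fair coin flip until some search ends. For large $K$, the log looks the same under both models for order $V\log K$ rounds. Our upper bound says that no problem is worse than this one.

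## II. Related work

Foster, Krishnamurthy and Luo [3] studied model selection for nested linear classes. Marinov and Zimmert [4] showed that the oracle regret is unattainable for general classes. Positive results under further assumptions appear in [1] and [5], both based on data from policies that are frozen over epochs. Pacchiano et al. [6] handle general base algorithms by making them replay past policies, which alters the actions. Inference from adaptive logs has been developed for linear models [7], [8] and for known logging algorithms [9]. Block, Rakhlin and Shetty [10] analyze least squares on smoothed adaptive data. Our reduction treats the statistical procedure and the logging algorithm as black boxes.

The closest work is that of Blanc and Valiant [11], following Blanc, Lange, Malik and Tan [12]. We take from them the idea of removing adaptivity by uniform subsampling. They consider an adversary who sees the whole sample and can alter each point in $K$ ways. They show that subsampling $n$ out of $O(n^4\log^2K/\varepsilon^4)$ points reduces it, up to error $\varepsilon$, to an oblivious adversary. This covers bandit logs with noiseless rewards. With noisy rewards, the resulting oblivious adversary may choose the action after seeing the rewards. It is then not a policy, and it need not preserve the regression function. Our argument uses the temporal order of the log. It allows noise and needs $O(n^2\log K/\varepsilon^2)$ rounds.

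| | Logging algorithm | Rewards | Rounds that replace $n$ i.i.d. samples |
|---|---|---|---|
| [1] | Frozen within known epochs | Noisy | $O(n)$ |
| [11] | Arbitrary | Noiseless | $O(n^4\log^2K)$ |
| This paper | Arbitrary | Noisy | $O(n^2\log K)$, tight |

*Table I. Using an i.i.d. procedure on a bandit log, at constant error probability.*

Finite de Finetti theorems [13], [14] already show that a small random subsample is close to *some* mixture of i.i.d. laws. The components there are empirical or conditional distributions, under which realizability can fail. We control the components by passing to the decoupled tangent sequence, a classical device for comparing moments and tails of sums [15]. Two other results go in different directions. The coupling of [16] places a smoothed adaptive sequence inside a longer i.i.d. one. The adversarial laws of large numbers of [17] compare a subsample with the stream from which it is drawn.

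Our lower bounds combine three known ideas. These are bisection against thresholds [18], hiding collisions by discarding samples as in the support-size bound of [11], and a parity twist that local inspection cannot detect [19].

## III. Problem formulation

**Setup:** The actions are $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and contexts lie in a standard Borel space. An *instance* $D$ is a law of $(x,r)$ with $r:\mathcal A\to[0,1]$, and $f^*(x,a)=\mathbb E[r(a)\mid x]$. The pairs $(x_t,r_t)$ are i.i.d. from $D$. Round $t$ adds $Z_t=(x_t,a_t,r_t(a_t))$ to the *log*. With $\pi^*$ greedy for $f^*$, the regret is
$$R(T)=\sum_{t\le T}\big[r_t(\pi^*(x_t))-r_t(a_t)\big].$$

A *policy* is a kernel $\pi(a\mid x)$, and $D_\pi$ is the law of one round under $\pi$. A *logging algorithm* $\mathsf B$ draws $a_t$ from a policy $\pi_t$ that is an arbitrary measurable function of $Z_{<t}$. Internal randomness is covered by taking $\pi_t$ to be the conditional law of $a_t$ given $x_t$ and $Z_{<t}$.

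The classes consist of $[0,1]$-valued functions. We adopt the two assumptions of [1].

**Assumption 1 (Realizability).** $f^*\in\mathcal F_M$. We write $d^*=\min\{j:f^*\in\mathcal F_j\}$.

**Assumption 2 (Separability).** There is $\Delta\in(0,1]$ such that $\mathbb E_x\min_a(f(x,a)-f^*(x,a))^2\ge\Delta$ for all $f\in\mathcal F_{d^*-1}$, where $\mathcal F_0=\emptyset$.

A *problem* $\mathcal P$ consists of the classes and a family of instances satisfying both assumptions. A *selector* is a possibly randomized map from logs to indices. We consider the least log length at which some selector returns $d^*$ with probability at least $3/4$ on every instance of $\mathcal P$. This length is denoted by

- $n_{\rm fix}(\mathcal P)$ if the selector must succeed under every fixed policy;
- $n_{\rm ad}(\mathcal P)$ if it must succeed under every logging algorithm;
- $n_{\mathsf B}(\mathcal P)$ if it need only succeed under one given algorithm $\mathsf B$.

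In the last case the selector may depend on $\mathsf B$, so it knows all propensities. Clearly $n_{\mathsf B}\le n_{\rm ad}$.

Logarithms are natural unless marked, $\Lambda=\log(2K)$, and $c,C$ are positive absolute constants. We write $\mathrm{KL}(X\|Y)$ for the relative entropy between the laws of $X$ and $Y$.

## IV. Model selection from an arbitrary log

### A. Warm Up: Subsample-Then-Select

Take any selector designed for $n$ i.i.d. samples. Given a log of length $N$, draw a uniformly random tuple $(I_1,\dots,I_n)$ of distinct rounds, independently of the log. Run the selector on $W=(Z_{I_1},\dots,Z_{I_n})$. We call $W$ a *random $n$-subsample*.

### B. Guarantee of Subsample-Then-Select

Our main tool applies to general random sequences. Let $Z_1,\dots,Z_N$ take values in a standard Borel space, and let $P_t$ be the conditional law of $Z_t$ given $Z_{<t}$. The *decoupled tangent sequence* is obtained by drawing $Z'_t\sim P_t$, independently over $t$ given all of $Z$. Thus $Z'_t$ is a second draw of round $t$ that has no effect on later rounds.

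**Theorem 1 (Decoupling).** *Suppose that, for every history, $P_t$ has a density $p_t(\cdot\mid z_{<t})\le K$ with respect to a probability measure $\mu$. Put $\kappa=\frac1N\sum_t\mathbb E\log p_t(Z_t\mid Z_{<t})\le\log K$. Then for $1\le n\le N$,*
$$\binom Nn^{-1}\sum_{|S|=n}\mathrm{KL}(Z_S\,\|\,Z'_S)\le\frac{n(n-1)}{N-n+1}\,\kappa. \tag{1}$$
*Moreover, with $\bar P=\frac1N\sum_tP_t$, a random $n$-subsample $W$ satisfies*
$$\mathrm{KL}\big(W\,\big\|\,\mathbb E[\bar P^{\otimes n}]\big)\le\frac{n(n-1)}{N-n+1}\Big(\kappa+\frac12\Big). \tag{2}$$

*Proof sketch.* We assign to each round $t$ a log-likelihood ratio that measures its influence on the sampled rounds after it. The divergence in (1) is at most the total influence of the sampled rounds. The total influence of the unsampled rounds is at most $\log K$ per sampled round. The influence of round $t$ does not depend on whether $t$ itself is sampled. Averaging over $S$ therefore makes the first total about $n/N$ times the second.

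**Remark 1 (Sharp constant).** Let $N$ be even, let $Z_1,Z_3,\dots$ be i.i.d. uniform on $K$ symbols, and let $Z_{2i}=Z_{2i-1}$. For uniform $\mu$ we have $\kappa=\frac12\log K$, and $Z'$ is i.i.d. uniform. Each matched pair inside $S$ contributes $\log K$, so the left side of (1) equals $n(n-1)\kappa/(N-1)$. Hence (1) is an equality for $n=2$, and it is asymptotically an equality whenever $n=o(N)$.

For a bandit log, $\bar P$ is the law of one round under the average policy $\bar\pi=\frac1N\sum_t\pi_t$. This gives the upper half of our answer.

**Theorem 2.** *For every instance, every logging algorithm and $N\ge n^2$, a random $n$-subsample $W$ of the log satisfies*
$$\mathrm{KL}\big(W\,\big\|\,\mathbb E[D_{\bar\pi}^{\otimes n}]\big)\le\frac{n^2\log(2K)}{N}.$$
*Consequently, every problem satisfies*
$$n_{\rm ad}(\mathcal P)\le\big\lceil512\,n_{\rm fix}(\mathcal P)^2\log(2K)\big\rceil .$$

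**Remark 2 (Scope).** The proof uses neither assumption. It applies to any test, estimator or confidence set for a property of $D$ whose guarantee holds under all fixed policies. The procedure must not take the policy as an input, since we control the law of $W$ and not its joint law with $\bar\pi$. Theorem 1 also covers episodes of length $H$ in a Markov decision process, with $\kappa\le H\log K$. It covers the $\sigma$-smooth adversaries of [16] with $\kappa\le\log(1/\sigma)$.

### C. Beyond a single test: Subsampled `ACB` (`S-ACB`)

We now turn to regret when $\Delta$ is unknown. For each class we are given a base algorithm $\mathsf B_j$ and a regression oracle of the kind assumed in [1], [2].

**Assumption 3 (Offline oracles).** Oracle $j$ always returns some $\hat f_j\in\mathcal F_j$. There are known rates $\xi_j(n,\lambda)$, nondecreasing in $j$ and $\lambda$, with the following property. If $f^*\in\mathcal F_j$ and the input is $n$ i.i.d. samples from any $D_\pi$, then
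$$\mathbb E_{D_\pi}(\hat f_j-f^*)^2\le\xi_j(n,\lambda)$$
with probability at least $1-e^{-\lambda}$.

**The hold-out test:** The selector $\Phi_{n,\lambda}$ takes $2n$ samples. It fits every $\hat f_j$ on the first $n$ and computes its mean squared error $\mathrm{err}_j$ on the others. It returns the least $j$ with $\mathrm{err}_j\le\min_k\mathrm{err}_k+\tau_j(n,\lambda)$, where
$$\tau_j(n,\lambda)=\frac32\,\xi_j(n,\lambda)+\frac{12(\lambda+\log 2M)}{n}.$$
This is the test of [1] with a class-dependent threshold, and with the best class replacing the largest one as the reference.

**Our approach:** We apply this test to subsamples of blocks of the log. For a block of length $N$ we set
$$\lambda(n,N)=5+32n^2\Lambda/N,$$
which pays for the dependence left in the subsample. A median over blocks then raises the confidence.

> **Algorithm 1: `S-ACB`**
>
> 1. **Input:** oracles, base algorithms, confidence $\delta\in(0,1)$. Set $\ell=1$ and start $\mathsf B_1$.
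> 2. **For** epochs $m=1,2,\dots$ **do** steps 3–6.
> 3. Set $N_m=2^{m+1}$. Let $J_m$ be the least odd integer that is at least $8\log(2m^3/\delta)$.
> 4. Let the running copy of $\mathsf B_\ell$ play $J_m$ consecutive blocks of $N_m$ rounds.
> 5. For each $n\in\{1,2,4,\dots,N_m/4\}$, apply $\Phi_{n,\lambda(n,N_m)}$ to a fresh random $2n$-subsample of each block. Let $\ell_n$ be the median of the $J_m$ outputs.
> 6. If $\max_n\ell_n>\ell$, set $\ell=\max_n\ell_n$ and start a fresh copy of $\mathsf B_\ell$.

### D. Analysis of `S-ACB`

**Lemma 1 (Model selection under a fixed policy).** *Let Assumptions 1–3 hold and let the input of $\Phi_{n,\lambda}$ be i.i.d. from any $D_\pi$. With probability at least $1-2e^{-\lambda}$, the output is at most $d^*$, and it equals $d^*$ if $\tau_{d^*}(n,\lambda)<\Delta/4$.*

Let $N_*$ be the least $N_m$ for which some power of two $n\le N_m/4$ satisfies $\tau_{d^*}(n,\lambda(n,N_m))<\Delta/4$.

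**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that, for each $T$, a fresh run of $\mathsf B_{d^*}$ has regret at most $\bar R(T)$ with probability at least $1-\delta$, where $\bar R\ge0$ is nondecreasing. Then for each $T$, with probability at least $1-2\delta$, Algorithm 1 satisfies*
$$R(T)\le C\,N_*\log\frac{\log N_*}{\delta}+\bar R(T).$$

**Remark 3 (Cost of model selection).** Let $n_*$ be a power of two with $\tau_{d^*}(n_*,6)<\Delta/4$, so that $2n_*$ i.i.d. samples suffice for the test. Any $N\ge32n_*^2\Lambda$ has $\lambda(n_*,N)\le6$, and hence $N_*\le64n_*^2\Lambda$.

A parametric oracle, with $\xi_j(n,\lambda)=C(\mathrm{comp}_j+\lambda)/n$, does better. Here
$$\tau_{d^*}(n,\lambda(n,N))\lesssim\frac{\mathrm{comp}_{d^*}+\log 2M}{n}+\frac{n\Lambda}{N}.$$
Making each term a small multiple of $\Delta$ gives
$$N_*=O\Big(\frac{(\mathrm{comp}_{d^*}+\log 2M)\log K}{\Delta^2}\Big).$$

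**Remark 4 (Matches the oracle).** The coefficient of $\bar R(T)$ is one, and the cost does not grow with $T$. Logarithmic or bounded regret of the base algorithm is therefore preserved. Nothing is assumed about how any base algorithm explores or how often it updates. We do not claim that the dependence on $\Delta$ is optimal for particular classes.

## V. Lower bounds

Subsampling discards most of the log. The next result shows that, in the worst case, no selector can make better use of it.

**Theorem 4.** *For every $K\ge2$ and $n\ge C$ there is a problem with two finite classes and $\Delta=1/192$ such that*
$$n_{\rm fix}\le n\qquad\text{and}\qquad n_{\rm ad}\ge c\,n^2\log K.$$

Theorems 2 and 4 together answer our question.

**Corollary 1.** *Uniformly over $K\ge2$ and $n\ge C$,*
$$\sup\{n_{\rm ad}(\mathcal P):\ \mathcal P\text{ has $K$ actions and }n_{\rm fix}(\mathcal P)\le n\}=\Theta(n^2\log K).$$

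The logging algorithms behind Theorem 4 carry information about the instance that the selector lacks, as a pretrained system might. The fixed policies in the definition of $n_{\rm fix}$ may carry the same information. The quadratic price persists without it.

**Theorem 5 (Known base algorithm).** *In each case below there is a problem with two finite classes and $n_{\rm fix}\le n$, and a single deterministic algorithm $\mathsf B$, with the stated properties.*

*(a) For $K\ge2$ and $n\ge C$: the rewards are binary, $|\mathcal F_1|=1$, $\Delta=1/4$, and*
$$n_{\mathsf B}\ge c\,n^{2-2/\log_2K}\log K.$$
*This is $\Omega(n^2\log K)$ when $K\ge n$.*

*(b) For $K=2$, $k\ge1$ and $n\ge64(2^k+1)$: $\Delta=1/(9(2^k+1))$, the algorithm $\mathsf B$ never looks at rewards, and*
$$n_{\mathsf B}\ge c\,4^{-k}\,n^{2-2/(k+1)}.$$
*For large $n$, the choice $k=\lceil\sqrt{\log_2n}\rceil$ gives $n_{\mathsf B}\ge c\,n^2\,2^{-4\sqrt{\log_2n}}$.*

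**Remark 5 (Infinitely many actions).** In the construction for (a), take one context, the dyadic rationals in $(0,1)$ as actions, and a uniform threshold in $(0,1)$. Bisection never ends, so $n_{\rm fix}\le60$ and $n_{\mathsf B}=\infty$. A separable problem can then be concealed forever.

**Remark 6 (Regret guarantees do not help).** After concealing the class for $N$ rounds, each of these algorithms can hand over to any other algorithm. This adds at most $N$ to the regret. The lower bounds therefore also apply to base algorithms whose regret has the optimal order in $T$. They concern the time needed to identify $d^*$, and are not lower bounds on regret.

## VI. Conclusion

A selector that only reads a log can work with any base algorithm, and the worst-case price is the passage from $n$ samples to $\Theta(n^2\log K)$. Uniform subsampling attains this price. It also extends the black-box approach of [1] to base algorithms that update in every round. For a known base algorithm and constant $K$, our bounds differ by a factor $n^{o(1)}$, and we leave that factor open.

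## Appendix

### A. Proof of Theorem 1

We may assume that $p_t\ge\epsilon>0$. Otherwise replace $p_t$ by $(1-\epsilon)p_t+\epsilon$ and let $\epsilon\to0$. By bounded convergence, the law of $(Z,Z')$ converges in total variation and $\kappa$ converges. Relative entropy is jointly lower semicontinuous, so (1) passes to the limit. All logarithms below are then bounded.

All densities are with respect to powers of $\mu$. We abbreviate $p_t=p_t(z_t\mid z_{<t})$ and $\kappa_t=\mathbb E\log p_t(Z_t\mid Z_{<t})$. The density of $Z$ is $\prod_tp_t$.

**Step 1: the influence of a round.** For $A\subseteq\{t+1,\dots,N\}$ and a fixed vector $u=(u_s)_{s\in A}$, define
$$q_{t,A}(u\mid z_{\le t})=\mathbb E\Big[\prod_{s\in A}p_s(u_s\mid Z_{<s})\ \Big|\ Z_{\le t}=z_{\le t}\Big].$$
This is the conditional density of $Z'_A$ given $Z_{\le t}$. For $S\subseteq[N]$ and $t\in[N]$, put $S_{>t}=\{s\in S:s>t\}$ and
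$$w_t^S(z)=\frac{q_{t,S_{>t}}(z_{S_{>t}}\mid z_{\le t})}{q_{t-1,S_{>t}}(z_{S_{>t}}\mid z_{<t})}.$$
We use three properties of these ratios.

1. The function $w_t^S$ depends on $S$ only through $S_{>t}$, and on $z$ only through $z_{\le t}$ and $z_{S_{>t}}$.
2. With the other coordinates fixed, $\int p_t\,w_t^S\,\mu(dz_t)=1$. This is the tower property.
3. We have
$$\prod_{t=1}^Nw_t^S(z)=\frac{\prod_{t\in S}p_t}{q_{0,S}(z_S)}. \tag{3}$$

To prove (3), let $G_t=q_{t,S_{>t}}(z_{S_{>t}}\mid z_{\le t})$, so that $G_N=1$ and $G_0=q_{0,S}(z_S)$. If $t\notin S$, then $G_t/G_{t-1}=w_t^S$. If $t\in S$, the factor with $s=t$ in $q_{t-1,S_{>t-1}}$ is determined by the conditioning. Hence
$$G_{t-1}=p_t\cdot q_{t-1,S_{>t}}(z_{S_{>t}}\mid z_{<t}),$$
and $G_t/G_{t-1}=w_t^S/p_t$. Multiplying over $t$ gives (3).

**Step 2: two changes of measure.** Put
$$k_S(z)=\prod_{t\notin S}p_t\,w_t^S(z).$$
For each fixed $z_S$, this is a probability density in $(z_t)_{t\notin S}$. To see this, integrate these coordinates in decreasing order of $t$. By property 1, the factors with smaller index do not involve $z_t$. By property 2, the factor with index $t$ integrates to one.

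It follows that $q_{0,S}(z_S)k_S(z)$ is a probability density whose $S$-marginal is the law of $Z'_S$. By (3),
$$\frac{\prod_tp_t}{q_{0,S}(z_S)\,k_S(z)}=\prod_{t\in S}w_t^S(z).$$
The data processing inequality gives
$$\mathrm{KL}(Z_S\|Z'_S)\le\sum_{t\in S}\mathbb E\log w_t^S(Z). \tag{4}$$

Since $\mu$ is a probability measure, $k_S$ is itself a probability density in all $N$ coordinates. The relative entropy of $\prod_tp_t$ with respect to $k_S$ is nonnegative. This says that
$$\sum_{t\notin S}\mathbb E\log w_t^S(Z)\le\sum_{t\in S}\kappa_t. \tag{5}$$

**Step 3: averaging.** By property 1, $w_t^S=w_t^{S\setminus\{t\}}$. Sum (4) over the sets of size $n$, and apply (5) to the sets of size $n-1$:
$$\sum_{|S|=n}\mathrm{KL}(Z_S\|Z'_S)\le\sum_{|A|=n-1}\ \sum_{t\notin A}\mathbb E\log w_t^A(Z)\le\sum_{|A|=n-1}\ \sum_{t\in A}\kappa_t=\binom N{n-1}(n-1)\kappa .$$
Since $\binom N{n-1}/\binom Nn=n/(N-n+1)$, this proves (1).

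**Step 4: passing to an i.i.d. mixture.** Let $W'=(Z'_{I_1},\dots,Z'_{I_n})$. By joint convexity, $\mathrm{KL}(W\|W')$ is at most the left side of (1). Write $(N)_n=N(N-1)\cdots(N-n+1)$. As measures,
$$\mathrm{Law}(W')=\frac1{(N)_n}\sum_{i_1,\dots,i_n\text{ distinct}}\mathbb E[P_{i_1}\otimes\dots\otimes P_{i_n}]\le\frac{N^n}{(N)_n}\,\mathbb E[\bar P^{\otimes n}].$$
Replacing $\mathrm{Law}(W')$ by $\mathbb E[\bar P^{\otimes n}]$ therefore raises the divergence by at most
$$\log\frac{N^n}{(N)_n}\le\sum_{i=0}^{n-1}\frac i{N-i}\le\frac{n(n-1)}{2(N-n+1)}.$$
This proves (2). ∎

### B. Proof of Theorem 2

Let $\mu$ be the law of one round under the uniform policy. Then $P_t=D_{\pi_t}$ has density $K\pi_t(a\mid x)\le K$. The map $\pi\mapsto D_\pi$ is affine, so $\bar P=D_{\bar\pi}$. Since $\log K+\frac12\le\Lambda$, inequality (2) gives, for all $n\le N$,
$$\mathrm{KL}\big(W\,\big\|\,\mathbb E[D_{\bar\pi}^{\otimes n}]\big)\le\frac{n(n-1)}{N-n+1}\,\Lambda. \tag{6}$$
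If $N\ge n^2$, then $N-n+1\ge N(n-1)/n$, and the first claim follows.

Now let $n=n_{\rm fix}$. Run the corresponding selector on three disjoint groups of $n$ samples and take the median. Under every $D_\pi^{\otimes3n}$ the error probability is at most $5/32$, and so it is under every mixture of these laws. Apply this rule to a random $3n$-subsample of a log of length $N\ge512n^2\Lambda$. The divergence is at most $9/512$. By Pinsker's inequality the error rises by at most $3/32$, to at most $1/4$. ∎

### C. Proof of Lemma 1

Condition on the fitted functions and put $e_j=\mathbb E_{D_\pi}(\hat f_j-f^*)^2$. Let $\mathrm{err}_*$ be the hold-out error of $f^*$. The difference $\mathrm{err}_j-\mathrm{err}_*$ is an average of $n$ i.i.d. copies of
$$Y=(\hat f_j-r)^2-(f^*-r)^2=(\hat f_j-f^*)(\hat f_j+f^*-2r).$$
Here $|Y|\le1$, $\mathbb EY=e_j$ and $\mathbb EY^2\le4e_j$. Put $\beta=(\lambda+\log2M)/n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\lambda}$, every $j$ satisfies
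$$|\mathrm{err}_j-\mathrm{err}_*-e_j|\le\sqrt{8e_j\beta}+\tfrac43\beta\le\tfrac12e_j+6\beta .$$
By Assumption 3, $e_{d^*}\le\xi_{d^*}(n,\lambda)$ with probability at least $1-e^{-\lambda}$. Suppose that both events hold.

For every $k$ we then have $\mathrm{err}_{d^*}-\mathrm{err}_k\le\frac32\xi_{d^*}+12\beta=\tau_{d^*}$. So the output is at most $d^*$. For $j<d^*$, Assumption 2 gives $e_j\ge\Delta$, and hence
$$\mathrm{err}_j-\mathrm{err}_{d^*}\ge\Delta/2-\tau_{d^*}.$$
If $\tau_{d^*}<\Delta/4$, this exceeds $\tau_{d^*}\ge\tau_j$, and $j$ is rejected. ∎

### D. Proof of Theorem 3

Fix an epoch $m$ and one of its $m$ values of $n$. Write $N=N_m$ and $\lambda=\lambda(n,N)$. Call an output of $\Phi_{n,\lambda}$ *bad* if it violates the conclusion of Lemma 1. This notion does not involve a policy. Under any mixture of the laws $D_\pi^{\otimes2n}$, an output is therefore bad with probability at most $2e^{-\lambda}$.

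Condition on everything before a given block, including the randomness used to process earlier blocks. The block is then the log of some logging algorithm. Since $2n\le N/2$, inequality (6) bounds the divergence of its subsample from such a mixture by $8n^2\Lambda/N$.

Apply the variational inequality $\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\varphi$ with $\varphi=\lambda\mathbf 1\{\text{bad}\}$. The conditional probability of a bad output is at most
$$\frac{8n^2\Lambda/N+\log3}{\lambda}\le\frac14 .$$
By the Azuma–Hoeffding inequality, at least half of the $J_m$ outputs are bad with probability at most $e^{-J_m/8}\le\delta/(2m^3)$. If fewer than half are bad, the median is not bad. Summing over $n$ and $m$, no median is ever bad with probability at least $1-\delta$.

On this event $\ell$ never exceeds $d^*$, and it reaches $d^*$ by the end of the epoch $m_*$ with $N_{m_*}=N_*$. The number of rounds up to that point is at most
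$$\sum_{m\le m_*}J_mN_m\le2J_{m_*}N_*\le C\,N_*\log\frac{\log N_*}\delta ,$$
and each contributes at most one to the regret. The copy of $\mathsf B_{d^*}$ starts at a stopping time and, on this event, is never interrupted. Conditionally on the past at that time, its uninterrupted run up to round $T$ has regret at most $\bar R(T)$ with probability at least $1-\delta$. A union bound completes the proof. ∎

### E. Tools for the lower bounds

In each construction the instances have a type $h\in\{0,1\}$. The class $\mathcal F_1$ consists of the mean rewards of type $0$, and $\mathcal F_2$ of those of both types. We exhibit one mixture of length-$N$ logs of each type, at total variation distance at most $1/4$. A successful selector would force this distance to be at least $1/2$. So more than $N$ rounds are needed.

Put $b=\lfloor\log_2K\rfloor$. *Bisection* for a threshold $\theta\in\{1,\dots,2^b\}$ keeps an interval $\{l+1,\dots,l+2^i\}$, starting from $l=0$ and $i=b$. It plays $a=l+2^{i-1}\in\{1,\dots,K-1\}$ and receives a bit $y$. It keeps the lower half if $y=1$ and the upper half otherwise. The search *ends* after $b$ steps. If $y=\mathbf 1\{a\ge\theta\}$ and $\theta$ is uniform, the $b$ answers are independent fair bits.

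Among triples $(v_i,a_i,y_i)\in[V]\times\mathcal A\times\{0,1\}$, an *inversion* is a pair with $v_i=v_j$, $a_i\le a_j$, $y_i=1$ and $y_j=0$. Threshold answers $y_i=\mathbf 1\{a_i\ge\theta_{v_i}\}$ never produce one. Put $n_V=\lceil2\sqrt V\rceil+1$.

**Lemma 2.** *(i) Let the pairs $(v_i,a_i)$ be i.i.d. from any law, and let the $y_i$ be fair bits, independent of each other and of the pairs. Then $20n_V$ triples contain an inversion with probability at least $0.98$.*

*(ii) Let $k\ge1$ and $N\le(k+1)V^{k/(k+1)}/(2e)$. Among $N$ independent uniform draws from $[V]$, some value occurs more than $k$ times with probability at most $1/4$.*

*Proof.* (i) Split the triples into $20$ groups of size $n_V$. By Maclaurin's inequality, the probability that the $v_i$ of a group are distinct is largest for the uniform law. It is therefore at most $e^{-n_V(n_V-1)/(2V)}\le e^{-2}$. A colliding pair, ordered by action, is an inversion with probability at least $1/4$. So each group contains an inversion with probability at least $1/5$, and $(4/5)^{20}<0.02$.

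(ii) The probability is at most
$$V\binom N{k+1}V^{-(k+1)}\le V\Big(\frac{eN}{(k+1)V}\Big)^{k+1}\le2^{-(k+1)}.\qquad∎$$

### F. Proof of Theorem 4

**Instances.** Let $V$ be the largest multiple of $3$ with $200n_V\le n$, so that $V\ge cn^2$. Contexts are uniform on $[U]$, where $U$ is chosen below. An instance has two tables, $g:[U]\to\{0,1\}$ and $\chi:[U]\to[V]$. We call $\chi(x)$ the *cell* of $x$. The rewards are
$$r(0)=g(x),\qquad r(a)=\frac34\,y+\frac{\chi(x)}{4V}\quad(a\ge1).$$

- In type $0$, the average of $g$ is at most $1/3$, and $y$ is a fresh fair bit.
- In type $1$, the average of $g$ is at least $2/3$, and $y=\mathbf 1\{a\ge\theta_{\chi(x)}\}$ for some $\theta\in\{1,\dots,2^b\}^V$.

A round with $a\ge1$ is a *probe*. Its reward reveals both $y$ and the cell.

**Separability.** Take one instance of each type. Their tables $g$ differ on at least a third of the contexts. For $a\ge1$, the mean reward lies in $[3/8,5/8]$ in type $0$ and outside $(1/4,3/4)$ in type $1$. Assumption 2 thus holds with $\Delta=\frac13\cdot\frac1{64}$.

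**Fixed policies.** Use $n'=200n_V\ge600$ samples. If at least $n'/10$ are probes, answer type $0$ exactly when the probes contain an inversion. Otherwise, answer type $1$ exactly when more than $n'/2$ samples have action $0$ and reward $1$.

Let $G$ count the samples with $g(x)=1$. In type $1$, an error requires $G\le0.6n'$. By Hoeffding's inequality this has probability at most $e^{-2n'/225}<0.01$. In type $0$, an error requires either $G>n'/2$, or at least $20n_V$ probes without an inversion. The first event has probability at most $e^{-n'/18}$. Given which rounds are probes, the probes are i.i.d., so Lemma 2(i) bounds the second by $0.02$. Hence $n_{\rm fix}\le n$.

**The logging algorithm.** Let $N=bV/3$. The algorithm is given $(h,g,\chi)$ and keeps one bisection per cell. Before any round $t\le N$, fewer than $V/3$ searches have ended. Let $O_t$ consist of the first $2V/3$ cells whose search has not ended. If $g(x_t)=h$ and $\chi(x_t)\in O_t$, the algorithm plays the next step of that cell's search. Otherwise it plays $0$. The states of the searches and the set $O_t$ are the same functions of the log for all $(h,g,\chi)$.

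**The two mixtures.** Draw all entries of $\chi$, $\theta$ and $g$ independently. The entries of $\chi$ and $\theta$ are uniform, and $\mathbb P(g(x)=h)=3/4$. Condition on a sequence of $N$ distinct contexts. Then $(g(x_t),\chi(x_t))$ is independent of $\theta$ and of the earlier rounds. Given the log so far, round $t$ has the following law.

- With probability $\frac34\cdot\frac23=\frac12$, it is the next bisection step in a uniform cell of $O_t$, and the answer is a fair bit.
- With probability $\frac34\cdot\frac13=\frac14$, the action is $0$ and the reward is $h$.
- With probability $\frac14$, the action is $0$ and the reward is $1-h$.

This law does not depend on $h$. As $U\to\infty$, the probability of a repeated context tends to zero. So does the probability that $g$ violates the constraint of its type. Condition the priors on these constraints and take $U$ large. The two mixtures are then within $1/4$ in total variation, so $n_{\rm ad}>bV/3\ge c\,n^2\log K$. ∎

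### G. Proof of Theorem 5

**Part (a).** Let $V$ be the largest integer with $20n_V\le n$, so that $cn^2\le V\le n^2$. Contexts are uniform on $[V]$. In type $0$ every reward is a fair bit. In type $1$, $r(a)=\mathbf 1\{a\ge\theta_x\}$ with $\theta\in\{1,\dots,2^b\}^V$. Clearly $\Delta=1/4$. By Lemma 2(i), testing for an inversion gives $n_{\rm fix}\le n$.

Let $\mathsf B$ run one bisection per context, and play $K-1$ once that search has ended. Draw $\theta$ uniformly. Given a context sequence in which no value occurs more than $b$ times, the rewards are independent fair bits in both types. By Lemma 2(ii),
$$n_{\mathsf B}\ge\frac{(b+1)V^{b/(b+1)}}{2e}.$$
Since $b+1\ge\log_2K$, we have $V^{1/(b+1)}\le n^{2/\log_2K}$, and the bound follows.

**Part (b): instances.** Put $L=2^k+1$ and $V=\lfloor(n/(16L))^2\rfloor\ge16$. Contexts $(v,i)$ are uniform on $[V]\times\mathbb Z_L$, which we view as $V$ odd cycles. An instance of type $h$ is given by arbitrary bits $s(v,i,a)$. Its rewards are noiseless and equal to
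$$f(v,i,a)=\tfrac23\,s(v,i,a)+\tfrac13\,\big(s(v,i-1,a)\oplus h\big).$$
A reward reveals both of the bits that form it. Hence the rewards of the *same* action at two *adjacent* vertices determine $h$. We regard actions as colors. Every two-coloring of an odd cycle has a monochromatic edge.

**Separability.** Take one function of each type, and fix a cycle. Suppose that at each vertex the two functions agree on some action. These actions color the cycle, and a monochromatic edge would force the types to be equal. So at some vertex the functions differ by at least $1/3$ on both actions. Assumption 2 thus holds with $\Delta=1/(9L)$.

**Fixed policies.** The selector looks for the same action at two adjacent vertices and reads off $h$. To analyze it, color each vertex by an action that the policy plays with probability at least $1/2$. Choose a monochromatic edge in each cycle. This gives $2V$ distinct context–action pairs, each of probability at least $1/(2VL)$.

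Draw a Poisson number of samples with mean $n/2\ge8L\sqrt V$. These pairs are then observed independently, each with probability at least $1-e^{-4/\sqrt V}\ge2/\sqrt V$. The probability that no chosen edge has both of its pairs observed is at most $(1-4/V)^V\le e^{-4}$. By Chebyshev's inequality, the Poisson number exceeds $n$ with probability at most $2/n$. So $n$ samples determine $h$ with probability at least $1-e^{-4}-2/n>3/4$.

**The logging algorithm.** Label the vertices of each cycle $0,\dots,L-1$. For each cycle, $\mathsf B$ keeps two integers $(l,u)$, initially $(0,L)$. A vertex $i\le l$ has color $i\bmod2$, and a vertex $i\ge u$ has color $(L-i)\bmod2$. When a vertex with $l<i<u$ arrives, $\mathsf B$ sets $l=i$ if $i-l\le u-i$, and sets $u=i$ otherwise. In every round it then plays the color of the arriving vertex.

Colors never change once assigned, and each visit at most halves $u-l$. After at most $k$ visits to a cycle, $u-l\ge L/2^k>1$. At least one vertex is then uncolored, and the colored vertices form a properly colored path through $0$.

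**The two mixtures.** Draw the bits $s$ uniformly. Condition on a context sequence that visits no cycle more than $k$ times. The actions are now determined, and no edge is observed from both ends with the same action. Each bit $s(v,i,a)$ therefore enters the reward of at most one distinct observed context–action pair. So the rewards of the distinct observed pairs are independent and uniform on $\{0,\frac13,\frac23,1\}$ for both values of $h$. By Lemma 2(ii) and $c\,4^{-k}n^2\le V\le n^2$,
$$n_{\mathsf B}\ge\frac{(k+1)V^{k/(k+1)}}{2e}\ge c\,4^{-k}n^{2-2/(k+1)}.\qquad∎$$
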